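# A Tight $n\log\log n$ Rank Bound for Prefilled MultiQueues under Adaptive Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A MultiQueue spreads its elements over $n$ priority queues, and dequeues from the best of $d$ randomly sampled queues. In sequential executions, the returned element has expected rank $\Theta(n)$. For $n$ concurrent threads, Alistarh, Brown, Kopinsky, Li and Nadiradze proved a bound of $O(n\log n\log\log n)$, assuming an oblivious scheduler. We determine the best possible guarantee when the scheduler is adaptive. As in their analysis, the queues are filled at random in advance and are accessed atomically. We allow any constant $d\ge 2$.

Our main result is that the sequential guarantee fails. There is a scheduler which never inspects an element, and which reaches a state with no pending operations where each of the next $n\log^2 n$ dequeues, run alone, returns rank $\Omega(n\log\log n)$ with probability $1-o(1)$. This is tight: under every adaptive scheduler and at every time, an uninterrupted dequeue has expected rank $O(n\log\log n)$. The loss is also transient. Averaged over all dequeues of a sufficiently long execution, interrupted or not, the expected rank is $O(n)$.

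## 1 Introduction

Suppose that $n$ threads share $n$ priority queues, among which a long sequence of elements has been distributed at random. To *dequeue*, a thread samples two queues, reads the top of the first, reads the top of the second, and deletes from the queue which showed the smaller value. It pays the *rank* of the deleted element among those still present. This is the MultiQueue [12], in the concurrent form studied by Alistarh, Brown, Kopinsky, Li and Nadiradze [1].

If operations do not overlap, the expected rank is $\Theta(n)$, however long the process runs [2, 13]. If they overlap, the bound of [1] is $O(n\log n\log\log n)$, provided that the schedule is fixed in advance. One might hope that a better analysis would remove both the extra factors and the restriction on the schedule. There are two obstacles.

- The two reads need not see the same state. As noted in [1], a delayed operation may do no better than choose a queue at random. An adaptive scheduler can aim such delays at particular queues.
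- At most $n$ operations are delayed at any time, which suggests that delays add only $O(n)$ to the rank. However, the damage done by an operation can outlast it, and its thread can then be used again.

**Contribution.** We show that these obstacles cost exactly a factor of $\log\log n$. All results concern prefilled atomic queues, $n$ threads, and any constant number $d\ge2$ of choices.

- An adaptive scheduler can reach a quiescent state in which dequeues return rank $\Omega(n\log\log n)$ with probability $1-o(1)$ (Theorem 5.1). It only needs to see which queues each operation has sampled.
- Under any adaptive scheduler, at any time, a dequeue which is not itself interrupted has expected rank $O(n\log\log n)$ (Theorem 6.1). For this quantity, we improve the bound of [1] by a factor of $\log n$, against a stronger adversary.
- Under any adaptive scheduler, the expected average rank of *all* dequeues is $O(n)$ once $n^{11}$ operations have been invoked (Theorem 7.1).

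The lower bound uses adaptivity. We do not claim it for oblivious schedulers.

**Techniques.** The following is an informal outline for $d=2$. A queue which lags behind normally wins whenever it is sampled, so it is served at twice the average rate. If the scheduler delays the operations which read this queue *second*, it wins only when read first. It is then served at the average rate, and its lag performs an unbiased random walk.

A lag of $h$ elements ties up about $h$ threads, so $n/h$ queues can be attacked at once. The lag takes about $nh^2$ operations to build. If the threads are released carefully, it survives for about $nh$ further operations. This leaves time to repeat the attack with lags $h^{1/3}$, $h^{1/9}$, and so on. Each of these $\Theta(\log\log n)$ scales leaves $\Omega(n)$ old elements behind.

The upper bound shows that this strategy is essentially optimal. A large lag can only be built slowly, and it occupies threads throughout its construction. To control the remaining queues, we use a potential whose center moves adaptively and whose width shrinks as the time of interest approaches.

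## 2 Related Work

**Randomized Load Balancing.** Two-choice allocation was analyzed by Azar et al. [3]. The exponential potential of Peres, Talwar and Wieder [10] underlies the analyses in [1, 2]. Berenbrink et al. [4] considered outdated information in batches. Los and Sauerwald [8] obtained tight gap bounds against adaptive adversaries, when either the error of each comparison or the age of each read is bounded. Neither is bounded in our model.

Our potential has the shape of Huber's loss: quadratic near the center and linear far from it. Using a quadratic potential to control absolute deviations is an idea from [8, 9]. Charging delays against the number of threads is the key idea of [1].

**Relaxed Data Structures.** MultiQueues are due to Rihani, Sanders and Dementiev [12]. Alistarh et al. [2] proved the sequential $O(n)$ bound. Walzer and Williams [13] found the exact stationary distribution, whose mean rank is $(5/6+o(1))n$ for $d=2$.

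The closest work is [1], which has the best concurrent bound we know of. It bounds the expected rank of the top of a uniformly random queue, which dominates the cost of an uninterrupted dequeue. Williams and Sanders [14] report that preventing stale comparisons gave no significant gain in preliminary experiments. Theorem 7.1 agrees with this observation, while Theorem 5.1 shows that it cannot become a per-operation guarantee for all schedulers.

One reason to go beyond oblivious schedulers is that they can gain power when atomic objects are replaced by linearizable implementations, as shown by Golab, Higham and Woelfel [7].

## 3 System Model

**Asynchronous Shared Memory.** There are $n$ threads and $n$ priority queues. Each queue supports atomic $\mathsf{ReadMin}$ and $\mathsf{DeleteMin}$ steps. A thread has at most one pending operation, and executions are infinite.

**Prefilled Queues.** Following the analyses in [1, 2, 13], all insertions come first and queues never become empty. Each element $e=1,2,\dots$ is placed in an independent, uniformly random queue. Its *label* is $e/n$, so a queue holds one element per unit of label on average. The *rank* of $e$ is the number of present elements which are at most $e$.

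**The Adaptive Scheduler.** The scheduler decides which thread moves next. It sees the full contents of all queues and all random choices made so far, but not future choices.

**With High Probability.** We fix $d\ge2$, set $\varepsilon=1/(100d^2)$, and take $n$ sufficiently large. An event holds *with high probability* (w.h.p.) if its failure probability can be made at most $n^{-\gamma}$ for any desired constant $\gamma$. The letters $c,C$ denote positive constants which depend only on $d$ and $\gamma$, and may change from line to line.

## 4 The MultiQueue Algorithm

**Description.** For $d=2$, the following is the dequeue procedure of [1].

> **Algorithm 1.** $\mathsf{Dequeue}()$
>
> 1. On invocation, sample $q_1,\dots,q_d$ independently and uniformly from $[n]$.
> 2. For $j=1,\dots,d$, in this order, let $v_j\gets PQs[q_j].\mathsf{ReadMin}()$.
> 3. Choose $j$ minimizing $v_j$, and return $PQs[q_j].\mathsf{DeleteMin}()$.

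**Rounds and Costs.** Number the operations $op_1,op_2,\dots$ in order of invocation. *Round* $t$ starts with the invocation of $op_t$ and ends just before that of $op_{t+1}$. "At time $t$" means at the end of round $t$. Let $\mathcal F_t$ be the history at time $t$, including the placement of all elements. The samples of $op_{t+1}$ are independent of $\mathcal F_t$.

Let $x_i(t)$ be the top label of queue $i$ at time $t$, and define
$$\mu(t)=t/n,\qquad M(t)=\sum_{i=1}^n|x_i(t)-\mu(t)|.$$
The *cost* $R(t)$ is the expected rank returned by $op_{t+1}$, given $\mathcal F_t$, if it runs without interruption:
$$R(t)=n^{-d}\sum_{q\in[n]^d}\operatorname{rank}\Big(\min_j x_{q_j}(t)\Big).$$

**Notation and Background.** To avoid boundary cases, we also place fictitious elements $e\le0$ at random, and regard them as already deleted. Let $N_i(I)$ count the elements of queue $i$, present or deleted, with labels in an interval $I$. For real $z$, let
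$$\xi_i(z)=1+\sup_I\Big(\big|N_i(I)-|I|\big|-\varepsilon|I|\Big),$$
where $I$ ranges over bounded intervals meeting $[\lfloor z\rfloor-3,\lfloor z\rfloor+3]$.

**Lemma 4.1.** *For all $i$, $z$ and $s\geq 0$, we have $\Pr[\xi_i(z)>s]\le Ce^{-cs}$ and $\Pr[\sum_i\xi_i(z)>Cn]\le e^{-n}$.*

*Proof.* Let $b_j$ count the elements of queue $i$ among the first $j$ elements to the right of label $\lfloor z\rfloor$. Consider the sequences $b_j-(1+\varepsilon)j/n$ and $(1-\varepsilon)j/n-b_j$. Since $e^{\pm\varepsilon}\le1\pm\varepsilon+\varepsilon^2$, applying $y\mapsto e^{\varepsilon y}$ to either gives a supermartingale. Hence each has supremum above $s$ with probability at most $e^{-\varepsilon s}$. The same holds to the left of $\lfloor z\rfloor$.

Each admissible $I$ is a union or difference of two intervals with an endpoint at $\lfloor z\rfloor$ and total length at most $|I|+6$. So $\xi_i(z)$ is at most $C$ plus twice the sum of the four suprema. This proves the first claim.

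Each supremum is monotone in the indicators that elements belong to queue $i$. Such indicators are negatively associated [6]. In particular, for nonnegative functions of different queues which are all increasing or all decreasing, the expectation of the product is at most the product of the expectations. Thus the sum $\Sigma$ over $i$ of any one of the four suprema satisfies $\mathbb E e^{\varepsilon\Sigma/2}\le2^n$. Markov's inequality gives the second claim. $\square$

We call the labels *regular near $T$* if $\max_i\xi_i(z)\le C\log n$ and $\sum_i\xi_i(z)\le Cn$ whenever $|z-\mu(T)|\le n^{20}$. This holds w.h.p.

An element is *misplaced* relative to $z\ge0$ if it is present with label at most $z$, or deleted with label above $z$. The misplaced elements of queue $i$ are its elements between $z$ and $x_i$. Their number $m_i$ therefore satisfies
$$\big|m_i-|x_i-z|\big|\le\varepsilon|x_i-z|+\xi_i(z).\tag{1}$$
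The number of deletions by time $t$ lies in $[t-n,t]$, and differs from $\lfloor nz\rfloor$ by at most $\sum_i m_i$. Hence
$$n|z-\mu(t)|\le\sum_i m_i+n+1.\tag{2}$$

Both the lower and the upper bound use the following estimate. Its proof, in Section 6.2, does not depend on Section 5.

**Lemma 4.2.** *For every adaptive scheduler and every $T$, w.h.p. $M(T)\le Cn\log n$.*

## 5 The Lower Bound

This section proves our main result.

**Theorem 5.1.** *Fix $d\ge2$, and run Algorithm 1 with $n$ threads on $n$ prefilled queues. There are an adaptive scheduler, which observes only the sampled indices, and a deterministic time $T\le4n^2$ with the following properties. No operation is pending at time $T$, and all later operations run alone. For each $t\in(T,T+n\log^2n]$, with probability $1-o(1)$, $op_t$ returns rank at least $cn\log\log n$. In particular, $\mathbb E R(T)=\Omega(n\log\log n)$.*

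### 5.1 The Schedule

Let $h_1>\dots>h_K$ be the numbers of the form $d^{3^j}$, for integers $j\ge0$, which lie in $[\log^4n,\sqrt n]$. Then $h_{k+1}=h_k^{1/3}$ and $K=\Theta(\log\log n)$. Fix disjoint sets of queues $S_1,\dots,S_K$ with $|S_k|=\lfloor n/(4dh_k)\rfloor$.

The schedule has $K$ phases. When discussing phase $k$, we write $h=h_k$ and $U=nh^2+nh/d$. The phase consists of rounds $t_k+u$ for $1\le u\le U$, where $t_1=0$ and $t_{k+1}=t_k+U$. We call $u$ the *local* round. The first $nh^2$ rounds form the *building stage*, and the rest form the *release stage*. Set $T=t_{K+1}\le4n^2$, and define
$$b(u)=\begin{cases}u-nh,&0\le u\le nh^2,\\ nh^2-nh+d(u-nh^2),&nh^2\le u\le U.\end{cases}$$

An operation is *slow* if it is invoked in the building stage and one of $q_2,\dots,q_d$ lies in $S_k$. All other operations are *fast*.

- A fast operation runs to completion as soon as it is invoked.
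- A slow operation invoked in local round $s$ reads $q_1$ at once and is then suspended. It is resumed in the first local round $u$ with $b(u)\ge s$, and finishes without interruption.

A slow operation is delayed by between $nh/d$ and $nh$ rounds. Since $b(U)=nh^2$, nothing is pending when the phase ends. If $n/2$ operations are ever pending, the scheduler gives up: it finishes them and runs sequentially from then on.

### 5.2 Preliminary Bounds

An operation is slow with probability at most $1/(4h)$, independently of its first sample. Each pending slow operation was invoked in the last $nh+1$ rounds of the current phase. By Chernoff bounds, w.h.p. the scheduler never gives up, and at all moments and for all $i$,
$$\text{at most }C\log n\text{ pending slow operations have }q_1=i.\tag{3}$$
We work on this event. We also assume that the labels are regular near $T$, and that $M(t)\le Cn\log n$ for all $t\le T+n\log^2n$.

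We first show that no queue gets far ahead. Let $\rho=\lceil\log^2n\rceil$.

**Lemma 5.2.** *W.h.p., $x_i(t)\le\mu(t)+\rho$ for all $i$ and all $t\le T$.*

*Proof.* Call queue $i$ *high* at time $t$ if $x_i(t)>\mu(t)+g$. We choose $g=C\log n$ so that no queue is high at time $0$, by regularity, and at most $n/(4d)$ are high at any time, by the bound on $M$.

Call $op_{t+1}$ *risky for $i$* in either of two cases:

- It is slow and $q_1=i$.
- At most $n/(4d)$ queues are high at time $t$, one of its samples is $i$, and all its other samples are high.

Given $\mathcal F_t$, this has probability at most $1/(4nh_K)+1/(4n)\le1/(3n)$. So w.h.p. every interval of rounds $(s,t]$ up to $T$ contains at most $(t-s)/(2n)+C\log n$ operations risky for $i$.

Suppose that the lemma first fails at time $t$, for queue $i$. Let $s<t$ be the last time at which $i$ is not high. All elements of queue $i$ with labels in $(\mu(s)+g,\mu(t)+\rho]$ are deleted in rounds $(s,t]$. Their number is at least
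$$(1-\varepsilon)\big((t-s)/n+\rho-g\big)-C\log n.\tag{4}$$
If one of them is deleted in round $u$, its label exceeds $\mu(u-1)+g$, by the choice of $s$.

By minimality of $t$, a slow operation finishing in round $u$ has $v_1\le\mu(u-1)-h_K/d+\rho\le\mu(u-1)$. It can therefore delete such an element only if $q_1=i$. A fast operation which deletes one is either $op_{s+1}$ or risky for $i$. Using (3), at most $(t-s)/(2n)+C\log n$ of these elements are deleted. This contradicts (4). $\square$

### 5.3 Main Argument

Fix a phase $k$ and a queue $i\in S_k$. Define the *barrier*
$$\beta(u)=t_k+b(u)+n\rho.$$
Call an operation of this phase *eligible* if it is invoked in the building stage with $q_1=i$, or is invoked in the release stage and samples $i$. Let $F(u)$ count the eligible operations invoked up to local round $u$. Let $G(u)$ count the elements $e$ placed in queue $i$ with $\beta(0)<e\le\beta(u)$. Put $Z=F-G$.

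We call $i$ *lucky* if
$$Z(nh^2)<-3h\qquad\text{and}\qquad Z(nh^2)-Z(u)<\frac h{8d}\quad\text{for all }0\le u\le nh^2.$$
This event is defined directly by the samples and the placement, and does not refer to the execution.

**Lemma 5.3.** *There is a constant $p_0>0$ such that, with probability $1-o(1)$, at least $p_0K/2$ phases $k$ have at least $p_0|S_k|$ lucky queues.*

*Proof.* In the building stage, the increments of $Z$ are independent. Each is the difference of two independent Bernoulli$(1/n)$ variables.

We use the invariance principle [11]: if the increments of a sequence of walks are i.i.d., centered and uniformly $o(1)$, and their total variance tends to $\sigma^2$, then the interpolated walks converge weakly in $C[0,1]$ to Brownian motion of variance $\sigma^2$. This applies to $\theta\mapsto Z(\theta nh^2)/h$, with $\sigma^2=2$, along any choice of phases $k=k(n)$, since $h\ge\log^4n$.

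Being lucky corresponds to a fixed open set of paths which contains $\theta\mapsto-4\theta$. Such a set has positive Wiener measure. Hence each queue of $S_k$ is lucky with probability at least $2p_0$, for a constant $p_0>0$ independent of $k$. The lucky fraction of $S_k$ is then at least $p_0$ with probability at least $p_0$.

For different phases, these events depend on disjoint sets of operations and on disjoint ranges $(\beta(0),\beta(nh^2)]$ of elements. They are therefore independent, and the claim follows because $K\to\infty$. $\square$

**Lemma 5.4.** *W.h.p., every lucky queue $i\in S_k$ contains, up to time $T+n\log^2n$, at least $h_k/(6d)$ elements with labels at most $\mu(T)-h_k/(3d)$.*

*Proof.* In each round of the release stage, $F$ grows by at most $d/n$ in expectation, and $G$ by exactly $d/n$. Both have total expected growth at most $h$ in this stage. As $h\ge\log^4n$, Chernoff bounds give, w.h.p.,
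$$Z(U)-Z(u)\le h^{2/3}\qquad\text{for }nh^2\le u\le U.\tag{5}$$

Suppose that an ineligible operation deletes from $i$ in local round $u$. It must be slow, with $q_1\ne i$, and was invoked in a local round $s\le b(u)$. By Lemma 5.2, the element it read first is at most $t_k+s+n\rho\le\beta(u)$. The element it deletes is smaller still. Thus *ineligible operations never delete from $i$ beyond the barrier*.

Let $J$ count the elements of queue $i$ which exceed $\beta(U)$ and are deleted by the end of the phase. We claim that $J\le h/(4d)$. There are two cases.

Suppose first that some ineligible operation deletes from $i$, and that the last such deletion is in local round $u$. Just after it, all elements of queue $i$ beyond $\beta(u)$ are present. By (3), at most $F(U)-F(u)+C\log n$ deletions from $i$ follow in this phase. Therefore
$$J\le\max\{0,\;Z(U)-Z(u)+C\log n\}\le\frac h{8d}+h^{2/3}+C\log n\le\frac h{4d},$$
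where we used (5) and the fact that $i$ is lucky.

Suppose instead that no ineligible operation deletes from $i$. By Lemma 5.2, all elements deleted before the phase are at most $\beta(0)+nh$. By regularity, at most $2h$ of them belong to queue $i$ and exceed $\beta(0)$. So $J\le\max\{0,2h+Z(U)\}=0$. This proves the claim.

At least $(1-\varepsilon)h/(2d)-C\log n$ elements of $(\beta(U),\beta(U)+nh/(2d)]$ were placed in queue $i$. By the claim, at least $h/(5d)$ of them survive the phase. Their labels are at most
$$\mu(t_{k+1})-\frac h{2d}+\rho\le\mu(T)-\frac h{3d}.$$
No operation is pending at time $t_{k+1}$, and at most $5nh^{2/3}$ rounds remain until time $T+n\log^2n$. W.h.p., queue $i$ is sampled at most $10dh^{2/3}$ times in these rounds. Hence at least $h/(6d)$ of the elements remain. $\square$

**Endgame.** We can now prove Theorem 5.1. By Lemmas 5.3 and 5.4, with probability $1-o(1)$, each of $p_0K/2$ phases leaves at least
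$$p_0|S_k|\cdot\frac{h_k}{6d}\ge\frac{p_0n}{48d^2}$$
elements with labels at most $y=\mu(T)-h_K/(3d)$. The sets $S_k$ are disjoint, so there are $\Omega(n\log\log n)$ such elements in total.

Fix $t\in(T,T+n\log^2n]$. At time $t-1$, the number of queues with top label at most $y$ is at most $3dM(t-1)/h_K=O(n/\log^3n)$. With probability $1-o(1)$, $op_t$ samples none of them, and so returns an element larger than all those left behind. $\square$

The same proof works with $\delta n$ threads for any constant $\delta\in(0,1]$. It suffices to scale the sizes $|S_k|$ and the threshold for giving up by $\delta$.

## 6 A Matching Upper Bound

We now show that no scheduler does asymptotically better.

**Theorem 6.1.** *Fix $d\ge2$, and run Algorithm 1 with at most $n$ threads on $n$ prefilled queues. For every adaptive scheduler and every fixed time $T$, we have $\mathbb ER(T)=O(n\log\log n)$.*

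### 6.1 The Potential

Fix times $t_0\le t_1$ and a final width $w\ge1$. Let $A$ be a set of at least $(1-\varepsilon)n$ queues, determined by $\mathcal F_{t_0}$. For $t_0\le t\le t_1$, we define a width $w_t$, a center $z_t$, and a weight function $f_t$:
$$w_t=w+\frac{\varepsilon(t_1-t)}n,\qquad f_t(y)=\max\Big\{-1,\min\Big\{1,\frac{y-z_t}{w_t}\Big\}\Big\}.$$
At time $t$, let $a_i=f_t(x_i(t))$ for $i\in A$, and $a_i=0$ otherwise. Write $\xi_i=\xi_i(z_t)$ and
$$\bar a=\frac1n\sum_ia_i,\qquad\alpha_t=\frac1n\sum_i|a_i|,\qquad\bar\xi=\frac1n\sum_i\xi_i.$$
The center starts at $z_{t_0}=\mu(t_0)$. It moves by $z_{t+1}=z_t+\sigma_t/n$, where $\sigma_t=3/2$ if $\bar a\ge0$, and $\sigma_t=1/2$ otherwise.

The potential $\Phi_t$ is the sum of $|f_t(y)|$ over the labels $y$ of all elements which belong to queues in $A$ and are misplaced relative to $z_t$. For a fixed weight function $f$, deleting label $y$ from a queue in $A$ changes the potential by exactly $f(y)$. Note also that
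$$\text{the queues in }A\text{ have at most }\Phi_t+2nw_t+1\text{ misplaced elements.}\tag{6}$$

**Lemma 6.2.** *There are $\mathcal F_{t+1}$-measurable variables $X_{t+1}$ such that*
$$\Phi_t\le\Phi_s+2n+\sum_{s<u\le t}X_u\qquad\text{for all }t_0\le s\le t\le t_1,$$
*and*
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le-\frac{\alpha_t}3+\frac{C\bar\xi}{w_t},\qquad\mathbb E\big[|X_{t+1}|\,\big|\,\mathcal F_t\big]\le C\Big(\alpha_t+\frac{\bar\xi}{w_t}\Big),$$
$$|X_{t+1}|\le C\Big(1+\frac{n+\max_i\xi_i}{w_t}\Big).$$

*Proof.* In round $t+1$, we first replace $f_t$ by $f_{t+1}$, and then apply the deletions of that round.

*Moving the weights.* Interpolate the center $z$ and the width $w'$ linearly over a parameter in $[0,1]$. The derivative of $f(y)$ is $(-\sigma_t+\varepsilon f(y))/(nw')$ if $|y-z|<w'$, and zero if $|y-z|>w'$. In particular, $f_t(y)$ is nonincreasing in $t$.

Let $\ell_i$ count the misplaced elements of queue $i$ within distance $w'$ of $z$, with a negative sign if they are present. The derivative of the potential is at most
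$$\frac1{nw'}\sum_{i\in A}(-\sigma_t\ell_i+\varepsilon|\ell_i|).$$
The elements counted by $\ell_i$ are those of queue $i$ in an interval of length $w'|f(x_i)|$ with endpoint $z$. Also, $|f(x_i)-a_i|\le C/w_t$. So $|\ell_i/w'-a_i|\le\varepsilon|a_i|+C\xi_i/w_t$, and the potential increases by at most
$$P_t=-\sigma_t\bar a+3\varepsilon\alpha_t+C\bar\xi/w_t.$$

*One deletion.* Consider $op_{t+1}$. Let $\kappa$ count the other operations which overlap it and share a sampled queue with it. Suppose that it samples $i\in A$, and that $y$ is the top label of $i$ at some moment between its invocation and its deletion. Then $N_i([x_i(t),y))\le\kappa$.

Project both endpoints onto $[z_t-w_t,z_t+w_t]$. The resulting interval is a union or difference of two intervals with endpoint $z_t$. With $\Delta=f_t(y)-a_i\ge0$, this gives
$$\kappa\ge w_t\Delta-\varepsilon w_t(2|a_i|+\Delta)-2\xi_i.$$
Consequently,
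$$a_i\le f_t(y)\le a_i+\delta_i,\qquad\text{where }\delta_i=4\varepsilon|a_i|+\frac{2\kappa+4\xi_i}{w_t}.\tag{7}$$

Suppose that the operation deletes label $y$ from $q_j$. If $q_j\in A$, this adds at most $f_t(y)$ to the potential, since the weights only decrease with time. If all samples lie in $A$, then for each position $l$, two applications of (7) give
$$f_t(y)\le f_t(v_j)+\delta_{q_j}\le f_t(v_l)+\delta_{q_j}\le a_{q_l}+\delta_{q_l}+\delta_{q_j}.$$
If some sample lies outside $A$, the change is at most $|a_{q_j}|+\delta_{q_j}$. Let $\chi$ be the indicator of this second case. In both cases the change is at most $Y_{t+1}+4d\kappa/w_t$, where
$$Y_{t+1}=\min(a_{q_1},a_{q_2})+(8\varepsilon+2\chi)\sum_j|a_{q_j}|+\frac8{w_t}\sum_j\xi_{q_j}.$$

*Summing.* Let $\nu_{t+1}$ count the operations pending at time $t$ which share a sample with $op_{t+1}$. Then $\nu_{t+1}\le n$ and $\mathbb E[\nu_{t+1}\mid\mathcal F_t]\le d^2$. Define
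$$X_{t+1}=P_t+Y_{t+1}+8d\,\nu_{t+1}/w_t.$$
Charge each overlapping pair to its later operation. As $w_t$ decreases, the last terms pay for all the terms $4d\kappa/w_t$ of operations which start and finish in rounds $(s,t]$. At most $n$ earlier operations finish in these rounds, and each adds at most $1$. At most $n$ operations start but do not finish, and each has $Y\ge-1$. This proves the first inequality.

For the drift, Jensen's inequality and the choice of $\sigma_t$ give
$$\mathbb E\min(a_{q_1},a_{q_2})-\sigma_t\bar a=-\tfrac12\mathbb E|a_{q_1}-a_{q_2}|-\tfrac12|\bar a|\le-\tfrac12\mathbb E|a_{q_1}-\bar a|-\tfrac12|\bar a|\le-\frac{\alpha_t}2.$$
Since $a_i=0$ outside $A$, we have $\mathbb E[\chi\sum_j|a_{q_j}|]\le d^2\varepsilon\alpha_t$. The other terms therefore contribute at most $(3+8d+2d^2)\varepsilon\alpha_t+C\bar\xi/w_t$, and $(3+8d+2d^2)\varepsilon<1/6$. The last two bounds follow directly from the definition of $X_{t+1}$. $\square$

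### 6.2 Coarse Upper Bounds

We start with a polynomial bound which does not depend on the length of the execution.

**Lemma 6.3.** *For all $T$ and $r\ge n^4$, we have $\Pr[\max_i|x_i(T)-\mu(T)|>6r]\le e^{-c\sqrt r}$.*

*Proof.* Take $A=[n]$, $t_0=0$, $t_1=T$ and $w=r$, so that $\Phi_0=0$. By Lemma 4.1, with failure probability at most $\sum_tCnw_te^{-c\sqrt{w_t}}\le e^{-c'\sqrt r}$, we have $\xi_i(z)\le\sqrt{w_t}$ for all $i$, all $t\le T$ and all $|z-\mu(t)|\le3w_t$. Fix such a placement.

If $\Phi_t\le w_t$, then (2) and (6) give $|z_t-\mu(t)|\le3w_t$, and hence $|X_{t+1}|\le C$. If in addition $\Phi_t>w_t/2$, then $\sum_i|a_i|\ge1/3$. Indeed, otherwise no $a_i$ is clipped, and (1) gives
$$\Phi_t\le(1+\varepsilon)w_t/3+n\sqrt{w_t}\le w_t/2.$$
So, whenever $w_t/2<\Phi_t\le w_t$, we have $\mathbb E[X_{t+1}\mid\mathcal F_t]\le-1/(10n)$.

Suppose that $\Phi_t>w_t$ for the first time at $t$. Let $s<t$ be the last time with $\Phi_s\le w_s/2$. By Lemma 6.2, the bounded martingale differences
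$$\big(X_{u+1}-\mathbb E[X_{u+1}\mid\mathcal F_u]\big)\,\mathbf 1[\Phi_u\le w_u],\qquad s<u<t,$$
have sum at least
$$w_t-\frac{w_s}2-2n-C+\frac{t-s-1}{10n}\ge\frac{w_t}3+\frac{t-s}{20n}.$$
For fixed $s$ and $t$, Azuma's inequality bounds the probability of this by $\exp(-cw_t/n-c(t-s)/n^2)$. The sum over all $s<t\le T$ is at most $Cn^4e^{-cr/n}$.

Outside these events, $\Phi_T\le r$ and $|z_T-\mu(T)|\le3r$. A queue with $|x_i-z_T|>3r$ would have at least $3(1-\varepsilon)r-(1+\varepsilon)r-2\sqrt r>r$ misplaced elements of weight one. So there is no such queue. $\square$

Both $R(T)$ and $M(T)$ are at most $2n\max_i|x_i(T)-\mu(T)|+1$. By Lemma 6.3, this quantity has second moment $O(n^{10})$. By Cauchy–Schwarz,
$$\text{an event of probability at most }n^{-10}\text{ contributes }O(1)\text{ to }\mathbb ER(T)\text{ and to }\mathbb EM(T).\tag{8}$$

**Lemma 6.4.** *Suppose that $t_1-t_0\le n^{15}$ and that the labels are regular near $t_1$. Suppose also that either $t_0=0$, or $|x_i(t_0)-\mu(t_0)|\le\sqrt{w_{t_0}}$ for all $i\in A$. Then $V=\Phi_{t_1}+\frac16\sum_{t_0\le t<t_1}\alpha_t$ satisfies*
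$$\mathbb E\big[e^{cV/n}\mid\mathcal F_{t_0}\big]\le C(w_{t_0}/w)^C.$$
*If $w=1$, then also $\sum_{i\in A}|x_i(t_1)-z_{t_1}|\le C(V+n)$.*

*Proof.* We have $\Phi_{t_0}\le Cn$. This is clear if $t_0=0$. Otherwise, by (1), each queue $i\in A$ has at most $2\sqrt{w_{t_0}}+\xi_i$ misplaced elements, each of weight at most $1/\sqrt{w_{t_0}}$.

Let $Q=X_{t+1}+\alpha_t/6$. By Lemma 6.2 and regularity, conditionally on $\mathcal F_t$,
$$|Q|\le Cn,\qquad\mathbb EQ\le-\alpha_t/6+C/w_t,\qquad\mathbb EQ^2\le Cn(\alpha_t+1/w_t).$$
For small $c$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E[e^{cQ/n}\mid\mathcal F_t]\le\exp(C/(nw_t))$. The first claim follows by iterating, since $\sum_{t_0\le t<t_1}1/w_t\le(n/\varepsilon)\ln(w_{t_0}/w)$. The second follows from (1) and (6). $\square$

*Proof of Lemma 4.2.* Take $A=[n]$, $w=1$, $t_1=T$ and $t_0=\max\{0,T-n^{11}\}$. By Lemma 6.3 with $r=n^4$, the hypotheses of Lemma 6.4 hold w.h.p. By Markov's inequality, w.h.p. $V\le Cn\log n$. Then $\sum_i|x_i(T)-z_T|\le Cn\log n$, and (2) and (6) give $|z_T-\mu(T)|\le C\log n$. $\square$

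### 6.3 Main Argument

Define the *lag* of queue $i$ as $D_i(t)=\mu(t)-x_i(t)$. It grows by at most $1/n$ per round. The next lemma says that a whole polynomial range of lags contributes only $O(n)$.

**Lemma 6.5.** *Let $\log^{20}n\le h\le n^5$. For every $T$, w.h.p. the sum of $D_i(T)$ over all queues with $8h\le D_i(T)\le h^{1.1}$ is at most $Cn$.*

*Proof.* Let $L=h^{1.2}$ and $t_0=\max\{0,T-\lceil nL\rceil\}$. We consider only operations invoked in rounds $(t_0,T]$. Let $B$ be the set of queues whose lag exceeds $h$ at some time in $[t_0,T]$. Call an operation *crowded* if at least two of its $d$ sample positions hold queues in $B$. The following statements hold w.h.p.

(a) $M(t)\le Cn\log n$ for all $t\in[t_0,T]$.

(b) For every $i$, $j\in\{1,2\}$ and $s\in[t_0,T]$, at least $(T-s)/n-h$ operations invoked in $(s,T]$ have $q_j=i$.

(c) $N_i(I)\le|I|+h$ for every $i$ and every interval $I\subseteq[\mu(T)-2L,\mu(T)]$.

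(d) At most $n$ operations are crowded.

Statement (a) is Lemma 4.2, and (b) and (c) are Chernoff bounds. For (d), place a checkpoint every $\lfloor nh/2\rfloor$ rounds, starting at $t_0$. Each queue in $B$ has lag above $h/2$ at one of these $O(L/h)$ checkpoints. So (a) gives $|B|\le Cnh^{-0.8}\log n$. For a *fixed* set of at most this size, the expected number of operations with two samples in it is $O(nh^{-0.4}\log^2n)=o(n)$. This number exceeds $n$ with probability at most $4^{-n}$. A union bound over all sets proves (d).

Call an operation *good* if it is not crowded and finishes by time $T$. Let $\omega_i$ count the operations which sample $i$ and are not good. Then $\sum_i\omega_i\le2dn$.

Fix a queue $i$ with $D=D_i(T)\in[8h,h^{1.1}]$. Suppose that its lag is at least $D/2$ throughout $[s,T]$, where $s\ge t_0$. Consider a good operation, invoked after time $s$, which samples $i$ but deletes from $i'\ne i$. Since $i\in B$, we have $i'\notin B$. Say that it reads $i'$ in round $u'$ and $i$ in round $u$. The value read from $i'$ is the smaller one, so
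$$\mu(u'-1)-h\le x_{i'}(u'-1)<x_i(u)\le\mu(u)-D/2.$$
Thus
$$\text{the operation reads }i\text{ at least }nD/4\text{ rounds after it reads }i'.\tag{9}$$
We divide the queues with $8h\le D_i(T)\le h^{1.1}$ into three cases.

*Case 1: the lag is below $D/2$ at some time in $[t_0,T]$.* This case always applies if $t_0=0$. Let $s-1$ be the last such time, so that $D_i(s)<D/2+1/n$. By (9), every good operation invoked after time $s$ with $q_1=i$ deletes from $i$. Counting these deletions by (b) and (c),
$$\frac{T-s}n-h-\omega_i\le x_i(T)-x_i(s)+h\le\frac{T-s}n-\frac D2+\frac1n+h.$$
Since $D\ge8h$, we get $D\le5\omega_i$. These queues contribute at most $10dn$.

*Case 2: Case 1 fails, and $D_i(t_0)\ge L/4$.* By (a), there are at most $Cn\log n/L$ such queues. They contribute at most $Cnh^{-0.1}\log n\le n$.

*Case 3: Case 1 fails, and $D_i(t_0)<L/4$.* By (c), at most $5L/4+h+1$ elements are deleted from $i$ in rounds $(t_0,T]$. By (b), at least $2L-2h-2\omega_i$ good operations sample $i$. So at least $L/2-2\omega_i$ good operations sample $i$ and delete elsewhere.

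By (9), each of them is pending at $nD_i(T)/4$ or more of the times in $(t_0,T]$. A good operation samples at most one queue of $B$, so it is counted for only one $i$. At most $n$ operations are pending at each time. Summing over the queues in this case,
$$\sum_i\Big(\frac L2-2\omega_i\Big)\frac{nD_i(T)}4\le n\lceil nL\rceil\le2n^2L.$$
Hence they contribute at most $16n+4h^{1.1}L^{-1}\sum_i\omega_i=O(n)$. $\square$

**Endgame.** We now prove Theorem 6.1. Let $H=\log^{20}n$. Apply Lemma 6.5 with $h=H^{1.05^j}$ for $j=0,1,\dots$, up to the first value with $h\ge n^4$. These $O(\log\log n)$ ranges cover $[8H,6n^4]$. Together with Lemma 6.3, we obtain that w.h.p.
$$\sum_{i:\,D_i(T)\ge8H}D_i(T)\le Cn\log\log n.\tag{10}$$

For the other queues, we restart the potential on a short window. Let $W=\log^{22}n$, $w=1$, $t_1=T$ and $t_0=\max\{0,T-\lceil nW^2/\varepsilon\rceil\}$. Take $A=[n]$ if $t_0=0$, and otherwise
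$$A=\{i:|x_i(t_0)-\mu(t_0)|\le W\}.$$
Let $\mathcal G\in\mathcal F_{t_0}$ be the event that the labels are regular near $T$ and $M(t_0)\le Cn\log n$. It holds w.h.p. On $\mathcal G$, we have $n-|A|\le Cn/\log^{21}n$, and Lemma 6.4 applies.

Write $z=z_T$, $x_i=x_i(T)$ and $M_A=\sum_{i\in A}|x_i-z|$. Lemma 6.4 and Jensen's inequality give
$$\mathbb E[M_A\mathbf 1_{\mathcal G}]\le Cn\log W=O(n\log\log n).\tag{11}$$
By Markov's inequality, Lemma 6.4 also gives $M_A\le Cn\log n$ w.h.p. Since $|A|\,|z-\mu(T)|\le M_A+M(T)$, w.h.p. $|z-\mu(T)|\le C\log n$. We work on all these events.

The rank of label $y$ is at most $\Pi+n(y-z)^++1$, where $\Pi$ counts the present elements with labels at most $z$. By (1) and (10),
$$\Pi\le2M_A+Cn+2(n-|A|)(8H+C\log n)+Cn\log\log n\le2M_A+Cn\log\log n.$$
Next, bound $\min_jx_{q_j}$ by $x_{q_2}$ if $q_2\in A$, and by $x_{q_1}$ otherwise. Averaging over the samples,
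$$n\,\mathbb E_q\Big(\min_jx_{q_j}-z\Big)^+\le M_A+\frac{n-|A|}n\sum_i|x_i-z|\le M_A+n.$$
So w.h.p. $R(T)\le3M_A+Cn\log\log n$. The theorem follows from (8) and (11). $\square$

## 7 The Average Rank of All Dequeues

Theorem 6.1 concerns an operation which is not interrupted. The same potential bounds the total rank of all operations, and shows that the states built in Section 5 must be rare.

**Theorem 7.1.** *In the setting of Theorem 6.1, for every adaptive scheduler and every $T\ge n^{11}$, the expected sum of the ranks of all elements deleted by time $T$ is $O(nT)$. Each rank is measured at the moment of deletion.*

*Proof.* Cover $[0,T]$ by consecutive windows of $n^{10}/\varepsilon$ rounds. In each window, take $A=[n]$ and $w=n^9$, so that $w_{t_0}=2w$. The hypotheses of Lemma 6.4 hold w.h.p., and when they do, $\mathbb E[\sum_t\alpha_t\mid\mathcal F_{t_0}]\le Cn$.

W.h.p., all tops stay within $6n^4$ of $\mu(t)$ throughout the window. We claim that then
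$$M(t)\le C(n^{10}\alpha_t+n).$$
If some $|a_i|=1$, then all $|a_j|\ge1/2$, and the claim is immediate. Otherwise $\sum_i|x_i-z_t|=nw_t\alpha_t$, and the claim follows from (1) and (2). Using (8) and summing over the windows, we get $\sum_{t\le T}\mathbb EM(t)=O(nT)$.

Let $m(t)$ count the elements misplaced relative to $\mu(t)$ at time $t$. By (1) and Lemma 4.1, $\sum_{t\le T}\mathbb Em(t)=O(nT)$ as well.

It remains to bound ranks by displacements, in the spirit of the Diaconis–Graham inequality [5]. Suppose that the $j$-th deletion removes $e$ in round $t$. Then $j\le t<j+n$. Between times $j-1$ and $t-1$ there are at most $2n$ deletions, and $\mu$ passes at most $n$ labels. The rank of $e$ is therefore at most
$$m(t-1)+|\{u:t\le u\le e\}|\le m(j-1)+3n+|\{u:t\le u\le e\}|.$$
Sum this over all deletions up to time $T$. The first two terms give $O(nT)$ in expectation. In the last term, each $u\le T$ is counted at most $m(u)+1$ times. The values $u>T$ are counted at most $(n\max_i|x_i(T)-\mu(T)|)^2$ times in total, which has expectation $O(n^{10})$ by Lemma 6.3. $\square$

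## 8 Conclusions and Future Work

For a prefilled MultiQueue with $n$ threads, $n$ atomic queues and a constant number of choices, the worst-case expected rank of an uninterrupted dequeue under adaptive scheduling is $\Theta(n\log\log n)$. For this cost, the guarantee of [1] can thus be extended to adaptive schedulers and improved by a factor of $\log n$, but no further. The sequential bound of $O(n)$ survives on average over long executions.

Two questions remain open. The first is whether $O(n)$ holds at every time under an oblivious scheduler. The second is whether a small change to the algorithm restores it under an adaptive one. Our construction relies on a delay always favoring the queue which is read first, so reading that queue again is a natural candidate.
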